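# Forced Growth of the Adaptation Gap Through One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adapter can move a model only in certain directions, and two subgroup losses may curve differently along them. The main theorem of Jalal, Deb and Salekin (2026) says that, when the subgroup gradients agree and the Hessian difference is positive definite on these directions, every update along them within an explicit radius raises the signed loss gap by an explicit quadratic amount. How little is needed to prove it? We divide the change in the gap by the amount the theorem promises. The hypotheses become $f(0)=f'(0)=0$, $f''(0)\ge4$ and $f'''\ge-6$, and the conclusion becomes $f(1)\ge1$. Three integrations finish the proof, with the original hypotheses and constants and without Taylor's theorem or a remainder estimate. The reachable-Fisher certificate takes one more line. Repeated integration is classical and the original proof is already short, so this is a modest simplification and not a new method.

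## 1 Introduction

Where two subgroup losses have the same slope, curvature decides which way their gap moves. Jalal et al. (2026) make this quantitative for parameter-efficient fine-tuning (PEFT). Suppose the Hessian difference is at least $\rho>0$ on the *horizontal subspace*, the orthogonal complement of the kernel of the adapter Jacobian, and that $M$ bounds the third derivatives. Their Theorem 1 states that a horizontal update $\delta$ of length at most $3\rho/(4M)$, inside the region of smoothness, raises the gap by at least $\frac14\rho\|\delta\|^2$. Their Corollary 1 obtains the curvature hypothesis from the *reachable Fisher*.

Their proof expands each loss by Taylor's theorem, subtracts the expansions, combines the two remainders, and absorbs the resulting cubic term into the quadratic one. It thus passes through a two-sided approximation on a ball to reach a one-sided bound at a point. We ask: *what is left of the argument if only that bound is proved?*

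Follow the update from $t=0$ to $t=1$, and let $f(t)$ be the change in the gap in units of $\frac14\rho\|\delta\|^2$. The parameters disappear, and the calculation is

$$
f'''\ge-6\quad\Longrightarrow\quad f''\ge4-6t\quad\Longrightarrow\quad f'\ge4t-3t^2\quad\Longrightarrow\quad f(1)\ge2-1=1 .
$$

Our contributions:

- **We prove the theorem directly, at full strength.** The only tools are the chain rule and the fundamental theorem of calculus (Theorem 1, Corollary 1).
- **We obtain more from the same calculation.** The gap rises along the whole update, and the subgroup slopes no longer match at its end (Corollary 2). A cubic makes every step an equality, so the radius is optimal for the constant $\frac14$ (Remark 1).

**Takeaways.** The theorem is a statement about one function on $[0,1]$. The adapter geometry only selects the segments to which it applies.

## 2 Related work

**Curvature and subgroup gaps.** The setting, Theorem 1 and Corollary 1 are due to Jalal et al. (2026). We know of no other proof written for their statement. We use none of their results as an ingredient.

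**Second-order sufficient conditions.** Theorem 1 is a quantitative second-derivative test on a subspace. The textbook proof shrinks the ball until the Hessian is positive definite throughout (Nocedal and Wright, 2006, Theorem 2.4). That argument cannot reach the stated radius (Remark 2). The full radius does follow from the standard cubic bound on the error of a quadratic model (see Nesterov and Polyak, 2006, Lemma 1), which is essentially the route of Jalal et al.

**Integrating a bound on a derivative.** This is the closest earlier work. Bary-Soroker and Leher (2008) bound the Taylor remainder by induction, using only that a function with nonnegative derivative is nondecreasing. Fulling's course notes derive the quadratic case by repeatedly integrating a bound on the third derivative. Restricting to a line and integrating a normalized third-derivative inequality is also standard for self-concordant functions (Nesterov and Nemirovskii, 1994; Bach, 2010). Our integrations are a one-sided special case of this classical argument. What we add is the choice to apply it to the gap divided by the target bound, so that the last integration ends the proof.

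## 3 The subgroup gap along one update

We fix notation (Section 3.1), state the results (Section 3.2), and compare the proofs (Section 3.3). Appendix B contains the complete arguments.

### 3.1 Setup and assumptions

**Losses and gap.** A smooth adapter $T:\mathbb R^p\to\mathbb R^P$ sends trainable parameters to model parameters. Fix $\phi\in\mathbb R^p$ and let $J$ be the Jacobian of $T$ there. Each subgroup $c\in\{a,b\}$ has a loss $L_c=\ell_c\circ T$, with gradient $g_c$ and Hessian $H_c$ at $\phi$. Put

$$
\Delta_{ab}=L_a-L_b,\qquad C_{ab}=H_a-H_b .
$$

**Horizontal directions.** Let $\mathcal H_\phi=(\ker J)^\perp$, assumed nonzero. For symmetric $S$, define

$$
\lambda^{\mathcal H}_{\min}(S)=\min_v\,v^\top Sv,\qquad \|S\|_2^{\mathcal H}=\max_v\,|v^\top Sv|,
$$

where $v$ ranges over unit vectors in $\mathcal H_\phi$.

**Reachable Fisher and defect.** With $F_c$ the full-model Fisher matrix of subgroup $c$, set

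$$
F^{\mathrm R}_c=J^\top F_cJ,\qquad \Xi_c=H_c-F^{\mathrm R}_c,\qquad \eta^{\mathcal H}_{ab}=\|\Xi_a-\Xi_b\|_2^{\mathcal H}.
$$

Appendix A.1 checks that $\Xi_c$ is the Hessian–Fisher defect of Jalal et al.

**Assumption A1 (smoothness).** Both losses are $C^3$ on the closed ball of radius $\varepsilon_0$ about $\phi$. For all $\phi'$ in that ball and all $v\in\mathbb R^p$,

$$
\big|D^3L_c(\phi')[v,v,v]\big|\le M\|v\|^3,\qquad c\in\{a,b\}.
$$

### 3.2 Forced increase and its certificate

**Theorem 1 (Forced increase; Jalal et al., Theorem 1).** *Suppose that A1 holds, that $g_a=g_b$, and that $\rho:=\lambda^{\mathcal H}_{\min}(C_{ab})>0$. Let $\delta\in\mathcal H_\phi$ satisfy $0<\|\delta\|\le\varepsilon_0$ and $4M\|\delta\|\le3\rho$. Then*

$$
\Delta_{ab}(\phi+\delta)-\Delta_{ab}(\phi)\;\ge\;\tfrac14\rho\|\delta\|^2\;>\;0. \tag{1}
$$

*When $\Delta_{ab}(\phi)\ge0$, it follows that $|\Delta_{ab}(\phi+\delta)|>|\Delta_{ab}(\phi)|$.*

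The step condition is the original $\|\delta\|\le\min\{\varepsilon_0,3\rho/(4M)\}$ with the denominator cleared, so it includes $M=0$. The next statement expresses the curvature hypothesis through the reachable Fishers.

**Corollary 1 (Reachable-Fisher certificate; Jalal et al., Corollary 1).** *Suppose that*

$$
\mu:=\lambda^{\mathcal H}_{\min}(F^{\mathrm R}_a-F^{\mathrm R}_b)-\eta^{\mathcal H}_{ab}>0 .
$$

*Then $\lambda^{\mathcal H}_{\min}(C_{ab})\ge\mu$. Under A1 and $g_a=g_b$, Theorem 1 therefore holds with a margin $\rho\ge\mu$.*

The proof of Theorem 1 bounds the slope on its way to the value, which gives a further conclusion.

**Corollary 2 (Increase along the whole update).** *Under the hypotheses of Theorem 1, $t\mapsto\Delta_{ab}(\phi+t\delta)$ is strictly increasing on $[0,1]$, and*

$$
\|\nabla L_a(\phi+\delta)-\nabla L_b(\phi+\delta)\|\ge\tfrac14\rho\|\delta\| .
$$

*Takeaway.* Every update covered by the theorem destroys slope matching, so the theorem cannot be applied again at the new point.

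### 3.3 What becomes simpler

Table 1 compares our proof with the original. It also lists the most economical self-contained alternative we know, which proves Taylor's inequality as Bary-Soroker and Leher do and applies it once, to the gap.

**Table 1.** The steps in three proofs of Theorem 1. All three restrict to a segment.

| Step | Jalal et al. | Via Bary-Soroker and Leher | This note |
|---|---|---|---|
| Calculus | Taylor–Lagrange theorem, cited for each loss | Induction on the order, by monotonicity | Three integrations of one inequality |
| Intermediate result | Two-sided gap expansion | Two-sided remainder bound | None |
| Remainders | Two, then their difference | One | None |
| Last step | Absorb the cubic term | Absorb the cubic term | Set $t=1$ |

The saving comes from using the step condition first, where it reads $f'''\ge-6$. The normalization also helps a reader who takes Taylor's theorem as given. The three integrations then become $f(1)=\frac12f''(0)+\frac16f'''(\xi)\ge2-1$ for some $\xi\in(0,1)$.

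## 4 Discussion and conclusion

In the right units, the forced-increase theorem says that the gap stays above $2t^2-t^3$. This one polynomial accounts for the growth constant, the radius and the monotonicity along the update.

**Scope.** The improvement is in length and prerequisites, and it is small because the theorem is elementary. All three proofs in Table 1 rest on the same fact, that a third-derivative bound limits how fast curvature can fall. We do not claim a conceptually different proof.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

L. Bary-Soroker and E. Leher. On the remainder in the Taylor theorem. arXiv:0801.1271, 2008.

S. Fulling. Discovering Taylor's theorem. Course notes, Texas A&M University. https://www.math.tamu.edu/~stephen.fulling/coalweb/disctayl.pdf

W. Jalal, S. Deb and A. Salekin. Reducing the adaptation gap through reachable Fisher geometry. arXiv:2609.36329, 2026.

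Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, 2006.

## A Extended theory

### A.1 Reading the defect

Jalal et al. write the defect as a reparameterization term plus a model-curvature term. The chain rule for $L_c=\ell_c\circ T$ gives

$$
H_c-F^{\mathrm R}_c=\sum_{k=1}^P[\nabla\ell_c]_k\,\nabla^2T_k+J^\top(\nabla^2\ell_c-F_c)J ,
$$

with derivatives of $\ell_c$ taken at $T(\phi)$. The right side is their expression, so the definitions agree. Their likelihood assumption A2 identifies $F_c$ with the Gauss–Newton matrix. The proofs below need neither that identification nor this splitting.

### A.2 Scope of the results

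**Established.** Theorem 1 and Corollary 1 of Jalal et al., with no added hypothesis and no loss in the constants, together with Corollary 2 and the optimality of the radius under A1.

**Not addressed.** Their separate results on worst-case magnitude, LoRA kernels, trace matching and Bayes risk, and whether trained networks satisfy the hypotheses.

## B Proofs and additional remarks

### B.1 Forced increase

**Proof of Theorem 1.** Since $\|\delta\|\le\varepsilon_0$, the function

$$
f(t)=\frac{\Delta_{ab}(\phi+t\delta)-\Delta_{ab}(\phi)}{\frac14\rho\|\delta\|^2}
$$

is $C^3$ on $[0,1]$. We have $f(0)=0$, and $f'(0)=0$ because $g_a=g_b$. The definition of $\rho$ gives the first bound below. Assumption A1 for the two losses, followed by $4M\|\delta\|\le3\rho$, gives the second:

$$
f''(0)=\frac{\delta^\top C_{ab}\,\delta}{\frac14\rho\|\delta\|^2}\ge4,
\qquad
f'''(t)\ge\frac{-2M\|\delta\|^3}{\frac14\rho\|\delta\|^2}\ge-6 .
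$$

Integrating from $0$ to $t$ three times yields

$$
f''(t)\ge4-6t,\qquad f'(t)\ge4t-3t^2,\qquad f(t)\ge2t^2-t^3. \tag{2}
$$

Hence $f(1)\ge1$, which is (1). If $\Delta_{ab}(\phi)\ge0$, then $\Delta_{ab}(\phi+\delta)>\Delta_{ab}(\phi)\ge0$, so the absolute gap grows too. ∎

### B.2 Consequences

**Proof of Corollary 1.** For each unit $v\in\mathcal H_\phi$,

$$
v^\top C_{ab}v=v^\top(F^{\mathrm R}_a-F^{\mathrm R}_b)v+v^\top(\Xi_a-\Xi_b)v\;\ge\;\lambda^{\mathcal H}_{\min}(F^{\mathrm R}_a-F^{\mathrm R}_b)-\eta^{\mathcal H}_{ab}=\mu .
$$

Take the minimum over $v$. ∎

This line is the usual proof of the case of Weyl's inequality that Jalal et al. cite.

**Proof of Corollary 2.** By (2), $f'(t)\ge t(4-3t)>0$ on $(0,1]$, so $f$ is strictly increasing. The bound $f'(1)\ge1$ says that $\delta^\top\nabla\Delta_{ab}(\phi+\delta)\ge\frac14\rho\|\delta\|^2$. Cauchy–Schwarz gives the second claim. ∎

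### B.3 Sharpness

**Remark 1 (The radius is optimal).** Fix $\rho,M>0$ and $\varepsilon_0>3\rho/(4M)$. Take $p=P=1$, $T$ the identity, $\phi=0$, and

$$
L_a(x)=K+\tfrac\rho2x^2-\tfrac M6x^3,\qquad L_b(x)=K+\tfrac M6x^3,
$$

with $K$ large enough that both losses are positive on the ball. Then A1 holds, $g_a=g_b=0$ and $C_{ab}=\rho$. Moreover,

$$
\Delta_{ab}(\delta)-\Delta_{ab}(0)-\tfrac14\rho\delta^2=\tfrac1{12}\delta^2(3\rho-4M\delta),
$$

so (1) fails for every $\delta>3\rho/(4M)$. At $\delta=3\rho/(4M)$ we have $f(t)=2t^2-t^3$, and all three bounds in (2) are equalities.

**Remark 2 (Local strong convexity gives less).** One could try to prove (1) by keeping the curvature of the gap at least $\rho/2$ along the whole update. In Remark 1, $\Delta_{ab}''(x)=\rho-2Mx$, so this holds only up to $x=\rho/(4M)$, a third of the stated radius. Beyond $x=\rho/(2M)$ the gap is concave. The full theorem relies on early positive curvature outweighing later negative curvature, which is what (2) records.
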